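\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\mathbf{k}}
\renewcommand{\SS}{\mathbb{S}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Lindeberg theorem for convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
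We prove a central limit theorem for convex bodies which assumes no
symmetry and excludes no direction. For every isotropic log-concave
random vector $X$ in $\R^n$ there are unit vectors $v_i$ and weights
$c_i>0$ with $\sum c_i\,v_i\otimes v_i=\id$ such that, for every unit
vector $\theta$, the law of $\langle X,\theta\rangle$ is within
$C(\sum c_i\langle\theta,v_i\rangle^4)^{1/4}$ of the standard Gaussian
in total variation. The constant $C$ is universal and the exponent $1/4$
is optimal. Consequently, a family of $\eps$-non-Gaussian directions which
are pairwise orthogonal up to $c\eps^4$ has at most $Cn/\eps^4$ members.
Using the cumulant bounds from the recent proofs of the KLS conjecture,
we also obtain a Lindeberg condition which is necessary and sufficient
for a marginal to be asymptotically Gaussian and independent of each
orthogonal one-dimensional marginal.
\end{abstract}

\section{Introduction}

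Let $X$ be a random vector in $\R^n$ with a log-concave density, for
instance a uniform point of a convex body. We assume throughout that $X$
is isotropic, meaning that $\E X=0$ and $\E\,X\otimes X=\id$. For
$\theta\in\SS^{n-1}$, let $d_X(\theta)$ be the total variation distance
between the law of $\langle X,\theta\rangle$ and the standard Gaussian
measure $\gamma$. For which directions is $d_X(\theta)$ small?
When $X$ has independent coordinates, the classical answer is Lindeberg's
condition: it suffices that $\max_i|\theta_i|$ be small. A general convex
body has no preferred coordinates in which to state such a condition.

The slicing theorem suggests that coordinates of some kind may
nevertheless be present. Write $D(Y)$ for the relative entropy of a random
vector $Y$ with respect to the standard Gaussian measure. If $X$ is uniform
on a body $K$ with isotropic constant $L_K$, then
$D(X)=n\log(\sqrt{2\pi\e}\,L_K)$. The bound $L_K\leq\sqrt{5/\pi}$ of
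Klartag and Lehec~\cite{KL} thus says that, up to a constant factor, $X$
is no farther from Gaussian than $n$ independent uniform variables are.
One may ask whether the non-Gaussian marginals of $X$ can in fact be
traced to $O(n)$ directions.

The central limit problem for convex bodies was posed by Anttila, Ball and
Perissinaki~\cite{ABP} and by Brehm and Voigt~\cite{BV}. It was solved by
Klartag~\cite{Kclt,Kpower}, who showed that $d_X(\theta)$ is small for
most $\theta$. For a random direction the optimal rate $1/n$ is now known
in suitable metrics, by work of Hu~\cite{Hu} and Klartag~\cite{Kbcg}
following Bobkov, Chistyakov and G\"otze~\cite{BCG}. These theorems bound
the measure of the exceptional set and do not describe it. Criteria which
apply to each individual direction were known under additional
assumptions. Artstein, Ball, Barthe and Naor~\cite{ABBN} bounded
$D(\langle X,\theta\rangle)$ in terms of $\sum\theta_i^4$ for independent
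identically distributed coordinates with a spectral gap.
Klartag~\cite{Kunc} proved a Berry--Esseen inequality for unconditional
bodies. E.~and M.~Meckes~\cite{MM,Meckes} treated bodies with sufficiently
many reflection symmetries. In all these cases the coordinates are supplied
by the assumptions.

We show here that suitable coordinates always exist. Call a \emph{frame}
a finite Borel measure $\nu$ on $\SS^{n-1}$ with
$\int v\otimes v\,d\nu(v)=\id$. The counting measure on an orthonormal basis
is an example. Given a frame, set
\[
\|x\|_p=\left(\int_{\SS^{n-1}}|\langle x,v\rangle|^p\,d\nu(v)\right)^{1/p},
\qquad x\in\R^n .
\]
The letters $c,C$ denote positive universal constants whose value may
change, and $W_2$ is the quadratic Wasserstein distance.

\begin{theorem}\label{thm:main}
For every isotropic log-concave random vector $X$ in $\R^n$ there is a
finitely supported frame with the following properties.
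\begin{enumerate}
\item[(a)] For every $\theta\in\SS^{n-1}$,
\[
D(\langle X,\theta\rangle)\leq C\|\theta\|_4^2
\qquad\text{and}\qquad d_X(\theta)\leq C\|\theta\|_4 .
\]
\item[(b)] Let $\theta_1,\dots,\theta_\ell$ be orthonormal, let
$X_j=\langle X,\theta_j\rangle$ and let $k\leq\ell$. If $G$ is a standard
Gaussian vector in $\R^k$ independent of $X$, then
\[
W_2^2\bigl((X_1,\dots,X_\ell),(G_1,\dots,G_k,X_{k+1},\dots,X_\ell)\bigr)
\leq C\sum_{i\leq k}\sum_{j\leq\ell}\|\theta_i\|_4\|\theta_j\|_4 .
\]
\end{enumerate}
\end{theorem}

This answers the question above: at any fixed accuracy, $O(n)$ directions
account for all non-Gaussian one-dimensional marginals.

\begin{corollary}\label{cor:finite}
Let $X$ be isotropic and log-concave in $\R^n$ and let $0<\eps<1$.
\begin{enumerate}
\item[(a)] There are unit vectors $u_1,\dots,u_N$ with
$\sum u_i\otimes u_i\leq C\eps^{-4}\,\id$, and hence $N\leq Cn/\eps^4$,
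such that for every $\theta\in\SS^{n-1}$,
\[
\max_i|\langle\theta,u_i\rangle|\leq c\eps^4
\quad\Longrightarrow\quad d_X(\theta)\leq\eps .
\]
\item[(b)] If $\theta_1,\dots,\theta_N\in\SS^{n-1}$ satisfy
$d_X(\theta_i)\geq\eps$ for all $i$ and
$|\langle\theta_i,\theta_j\rangle|\leq c\eps^4$ for $i\neq j$, then
$N\leq Cn/\eps^4$.
\end{enumerate}
\end{corollary}

The cube shows that linear growth in $n$ is necessary in (b). By contrast,
for fixed $\eps$ the sphere contains exponentially many directions with
inner products this small. Any list of more than $Cn/\eps^4$ of them,
chosen in advance, contains a nearly Gaussian direction for every
isotropic convex body.

The coordinates can also be chosen so that Lindeberg's condition has a
converse, as in Feller's theorem.

\begin{theorem}[Lindeberg--Feller]\label{thm:LF}
With every isotropic log-concave random vector $X$ one can associate a
countable family of vectors $(z_j(X))$, with
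$\sum_j z_j(X)\otimes z_j(X)\leq\id$, in such a way that the following
holds. For any sequence $X_k$ of such random vectors, in arbitrary
dimensions, and any unit vectors $\theta_k$, these conditions are
equivalent:
\begin{enumerate}
\item[(i)] $\sup_j|\langle\theta_k,z_j(X_k)\rangle|\to0$ as $k\to\infty$.
\item[(ii)] For every bounded sequence of vectors $\phi_k\perp\theta_k$,
each weak limit point of the laws of
$(\langle X_k,\theta_k\rangle,\langle X_k,\phi_k\rangle)$ is a product
measure with first factor $\gamma$.
\end{enumerate}
\end{theorem}

Independence has to be part of (ii). Indeed, condition (i) is stable under
bounded linear combinations, whereas a small perturbation of the planar
Gaussian density can be isotropic and log-concave, and have two orthogonal
Gaussian marginals, without being Gaussian.

The next result shows that the bound on $d_X(\theta)$ in
Theorem~\ref{thm:main} fails if $\|\theta\|_4$ is replaced by
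$\|\theta\|_4^\alpha$ with $\alpha>1$, or by $\|\theta\|_p$ with $p>4$.

\begin{proposition}\label{prop:sharp}
For infinitely many $n$ there is an isotropic random vector $X$, uniform on
a convex body in $\R^n$, such that for every frame and every
$p\in[2,\infty)$, some $\theta\in\SS^{n-1}$ satisfies
\[
d_X(\theta)\geq cn^{-1/4}\qquad\text{and}\qquad
\|\theta\|_p\leq C_p\,n^{1/p-1/2},
\]
where $C_p$ depends only on $p$.
\end{proposition}

Our starting point is the scheme of~\cite{KL}, in which the strong
thin-shell inequality bounds a moment tensor and a change of variables
converts this into an entropy bound. There the tensor is summed over all
directions. We keep the directional information. The main new ingredient
is a domination theorem: a tensor whose restrictions to subspaces are no
larger than those of a diagonal tensor is controlled pointwise by a frame.
We apply it to the covariance tensor of the Hessian of the moment map.
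This requires two new estimates for that Hessian, which build on
Chen and Klartag~\cite{CK} and Letwin~\cite{Letwin}.
Theorem~\ref{thm:main} and Corollary~\ref{cor:finite} do not use the
solution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture.
Theorem~\ref{thm:LF} uses the cumulant bound~\eqref{eq:cumulant} which came
with it.

Section~\ref{sec:prelim} collects the quoted results and a one-dimensional
entropy bound. Section~\ref{sec:domination} contains the domination
theorem. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, and
Corollary~\ref{cor:finite} and Theorem~\ref{thm:LF} in
Section~\ref{sec:lindeberg}. Section~\ref{sec:examples} proves
Proposition~\ref{prop:sharp} and exhibits bodies all of whose
one-dimensional marginals are nearly Gaussian.

Finally, we note some limitations. The frame comes from a minimax argument
and is not explicit. We do not claim that the powers of $\eps$ in
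Corollary~\ref{cor:finite} are optimal. The spherical average of
$\|\theta\|_4^4$ is $3/(n+2)$, so Theorem~\ref{thm:main} contains the
central limit theorem for a random direction, but only with the rate
$n^{-1/4}$.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Frames.}
A frame has total mass $n$, and $\|x\|_p\leq\|x\|_2=|x|$ for $p\geq2$.
The frames form a convex, weakly compact set. For a continuous function
$f$ on $\SS^{n-1}$,
\begin{equation}\label{eq:duality}
\max_{\nu\text{ frame}}\int f\,d\nu
=\inf\bigl\{\tr M:\ M\text{ symmetric},\
\langle Mv,v\rangle\geq f(v)\text{ for all }v\in\SS^{n-1}\bigr\}.
\end{equation}
The inequality $\leq$ is clear. The right-hand side is a finite sublinear
functional of $f$, so by the Hahn--Banach theorem it dominates a linear
functional which agrees with it at the given $f$. This linear functional is
positive. Testing it on $\pm\langle Mv,v\rangle$ shows that it is a frame.

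\paragraph{Moment measures.}
Let $X$ be isotropic and log-concave. The strong thin-shell
inequality~\cite[Theorem 1.2]{Letwin}, see also~\cite{Bizeul,CK}, states
that
\begin{equation}\label{eq:thin}
\var\langle BX,X\rangle\leq8\tr B^2
\end{equation}
for all symmetric matrices $B$.

Call $X$ \emph{regular} if it has density $\e^{-V}$ on a bounded open convex
set, with $V$ smooth and convex near the closure of this set. Every
isotropic log-concave law is a weak limit of regular isotropic
ones~\cite[Section 3]{CK}. For regular $X$ there is a smooth convex function
$\psi$ on $\R^n$ such that $\nabla\psi$ pushes the probability measure
$\e^{-\psi(y)}dy$ to the law of $X$. Moreover, $H=\nabla^2\psi$ is positive
definite and bounded~\cite{CEK,Kmoment}. We use $(\R^n,\e^{-\psi(y)}dy)$ as
our probability space and take $X=\nabla\psi$. As observed by
Fathi~\cite{Fathi}, $H$ is a Stein kernel: for smooth $g$,
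\begin{equation}\label{eq:stein}
\E[Xg(X)]=\E[H\nabla g(X)],\qquad\text{and in particular}\quad\E H=\id .
\end{equation}
By~\cite[Theorem 2.5]{Letwin}, which extends the case $B=\id$
of~\cite{CK},
\begin{equation}\label{eq:letwin}
\E\tr(BHBH)\leq2\tr B^2
\end{equation}
for all symmetric $B$.

The following facts can be found in~\cite[Section 2, Lemmas 3.1 and
A.1]{CK}. Set $\Gamma(f,g)=\langle H^{-1}\nabla f,\nabla g\rangle$,
$\Gamma(f)=\Gamma(f,f)$ and
\[
Lf=\tr(H^{-1}\nabla^2f)-\langle\nabla V(X),\nabla f\rangle .
\]
Then $\E[gLf]=-\E\Gamma(f,g)$ for smooth $f,g$ with $g$ compactly supported.
The Brascamp--Lieb inequality reads $\var f\leq\E\Gamma(f)$. With $L$ acting
entrywise, we have the matrix inequality
\begin{equation}\label{eq:LH}
LH\geq Q-H,\qquad\text{where}\quad
\langle Qx,x\rangle=\tr\bigl[(H^{-1}\partial_xH)^2\bigr].
\end{equation}
There are smooth compactly supported functions $0\leq\chi_R\leq1$ with
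$\chi_R\to1$ almost everywhere and $\E\Gamma(\chi_R)\to0$.
It follows that
\begin{equation}\label{eq:fatou}
\E Lf\leq0\quad\text{if $f\geq0$ is smooth and bounded and $Lf$ is bounded
below.}
\end{equation}
Indeed, the identity
$\E\chi_R^2\Gamma(f)=-\E\chi_R^2fLf-2\E\chi_Rf\,\Gamma(\chi_R,f)$ and
Cauchy--Schwarz show that $\E\chi_R^2\Gamma(f)$ stays bounded. Hence
$\E\chi_R^2Lf=-2\E\chi_R\Gamma(\chi_R,f)\to0$, and Fatou's lemma applies.

\paragraph{Cumulants.}
Let $K_m$ be the $m$-th cumulant tensor of $X$, that is, the $m$-th
derivative at the origin of $x\mapsto\log\E\e^{\langle X,x\rangle}$. The
proofs of the KLS conjecture by Bizeul, Klartag and Lehec~\cite{BKL}, by
Balasubramanian and Kasiviswanathan, and by Song and Zhang give the
following bound, which we use as formulated in~\cite[Section 2]{KL}. There
is a universal $C_0$ such that for isotropic log-concave $X$,
\begin{equation}\label{eq:cumulant}
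\|K_m(x,\cdot,\dots,\cdot)\|_{\HS}\leq(C_0m)^m|x|,
\qquad x\in\R^n,\ m\geq2 .
\end{equation}
Here $\|\cdot\|_\HS$ is the Euclidean norm of the array of coefficients.

\paragraph{Entropy on the line.}
Let $Y$ be an isotropic log-concave random variable with density $p$. On the
interior of its support put $\tau(x)=p(x)^{-1}\int_x^\infty yp(y)\,dy$.
By Fubini's theorem, $\E[Yg(Y)]=\E[\tau(Y)g'(Y)]$ if $g$ is $C^1$ and is
either Lipschitz or increasing. In particular $\E\tau(Y)=1$.

\begin{lemma}\label{lem:line}
We have $D(Y)\leq C\var\tau(Y)$.
\end{lemma}

\begin{proof}
Let $g$ be the increasing map which pushes the law of $Y$ to $\gamma$. A
change of variables gives $\E\log g'(Y)=D(Y)$. Writing $\tau$ for $\tau(Y)$
and using $s\geq1+\log s$, we get
\[
1\geq\E[Yg(Y)]=\E[\tau g'(Y)]\geq1+\E\log\tau+D(Y).
\]
Thus $D(Y)\leq\E[\tau-1-\log\tau]$. Since $s-1-\log s\leq(s-1)^2$ for
$s\geq1/2$, and $\PP(\tau\leq3/4)\leq16\var\tau$, it suffices to prove that
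\begin{equation}\label{eq:lowertail}
\E\bigl[\log(1/\tau)\,;\ \tau\leq1/2,\ Y\geq0\bigr]\leq C\,\PP(\tau\leq3/4)
\end{equation}
and to apply this to $Y$ and $-Y$.

Recall that $p\leq1$ and $p(0)\geq1/8$; see~\cite[Lemma 5.5]{LV}. Put
$F(x)=\PP(Y>x)$ and $a(x)=\E[Y\mid Y>x]$, so that $\tau=aF/p$. The function
$a$ is nondecreasing. By log-concavity, $F/p$ and $a(x)-x$ are
nonincreasing. From $p\leq1$ we get $\E Y_+=\frac12\E|Y|\geq1/8$, hence
$a(0)\geq1/8$ and $\tau(0)\geq1/8$.

Let $x_0$ be the smallest $x\geq0$ with $\tau(x)\leq1/2$. If there is none,
there is nothing to prove. By continuity $\tau(x_0)\geq1/8$. For $x\geq x_0$
we have $p(x_0)\geq\min\{p(0),p(x)\}\geq p(x)/8$, and so
$\tau(x)\geq F(x)/(64F(x_0))$. Given $Y>x_0$, the variable $F(Y)/F(x_0)$ is
uniform on $[0,1]$. The left-hand side of~\eqref{eq:lowertail} is therefore
at most $(1+\log64)F(x_0)$.

On the other hand, for $x_0\leq x\leq x_0+1/16$ in the interior of the
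support, we have $a(x)\leq\frac32a(x_0)$ and thus $\tau(x)\leq3/4$. Since
$p/F\geq1/8$ to the right of the origin, this interval has probability at
least $(1-\e^{-1/128})F(x_0)$. This proves~\eqref{eq:lowertail}.
\end{proof}

\section{Domination of tensors}
\label{sec:domination}

The proof of the next theorem uses a minimax argument modelled on Pietsch's
domination theorem; see~\cite{DJT}.

\begin{theorem}\label{thm:domination}
Let $m\geq2$ and let $T$ be an $m$-linear form on $\R^n$. Assume that for all
orthogonal projections $P_1,\dots,P_m$, of ranks $d_1,\dots,d_m$,
\begin{equation}\label{eq:rank}
\|T(P_1\cdot,\dots,P_m\cdot)\|_\HS^2
\leq\bigl(\min_jd_j\bigr)^{1/5}\,(d_1\cdots d_m)^{4/(5m)} .
\end{equation}
Then there is a frame such that for all $x_1,\dots,x_m\in\R^n$,
\[
T(x_1,\dots,x_m)^2\leq C^m\prod_{j=1}^m|x_j|\,\|x_j\|_m .
\]
\end{theorem}

\begin{proof}
Set $A=m^2\,450^m$. It is enough to find a frame such that
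\begin{equation}\label{eq:additive}
T(x)^2\leq A\sum_j\|x_j\|_m^m
\qquad\text{whenever $x=(x_1,\dots,x_m)$ and $\prod_j|x_j|=1$.}
\end{equation}
Indeed, multiplying the $x_j$ by positive scalars of product one, we can make
the norms $\|x_j\|_m$ equal. This gives $T(x)^2\leq mA\prod_j\|x_j\|_m$, and
the theorem follows by homogeneity.

Each inequality in~\eqref{eq:additive} is affine and weakly continuous in the
frame. By Ky Fan's minimax lemma it suffices to show that each finite convex
combination of them holds for some frame. So let $x$ be a random $m$-tuple
taking finitely many values, with $\prod_j|x_j|=1$. In view
of~\eqref{eq:duality}, we must prove that $\E T(x)^2\leq A\tr M$ for every
positive definite $M$ such that
\begin{equation}\label{eq:M}
\sum_j\E|\langle x_j,v\rangle|^m\leq\langle Mv,v\rangle,
\qquad v\in\SS^{n-1}.
\end{equation}

For $k\in\mathbb Z$ let $P_k$ be the spectral projection of $M$ for the
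interval $(2^{-m(k+1)},2^{-mk}]$, and set
\[
w_k=2^{-mk}\tr P_k,\qquad
\alpha_k=\frac1m\sum_j\E\left[T(x)^2\,\frac{|P_kx_j|^2}{|x_j|^2}\right].
\]
Then $\sum_kw_k\leq2^m\tr M$ and $\sum_k\alpha_k=\E T(x)^2$. For
$\kk=(k_1,\dots,k_m)\in\mathbb Z^m$ define
\[
T_\kk=T(P_{k_1}\cdot,\dots,P_{k_m}\cdot),\qquad
Z_\kk=\E\bigl[T(x)\,P_{k_1}x_1\otimes\dots\otimes P_{k_m}x_m\bigr],
\]
so that $\E T(x)^2=\sum_\kk\langle T_\kk,Z_\kk\rangle$. Write
$k_*=\min_jk_j$. Since $\tr P_k=2^{mk}w_k$, assumption~\eqref{eq:rank} gives
\begin{equation}\label{eq:Tk}
\|T_\kk\|_\HS^2\leq2^{\frac m5k_*+\frac45\sum_jk_j}\sum_jw_{k_j}.
\end{equation}

To estimate $Z_\kk$, let $x'$ be an independent copy of $x$. We use
$|T(x)T(x')|\leq\frac12(T(x)^2+T(x')^2)$ and the symmetry between $x$ and
$x'$, and then H\"older's inequality in $x$ together with~\eqref{eq:M}:
\begin{align*}
\|Z_\kk\|_\HS^2
&=\E\Bigl[T(x)T(x')\prod_j\langle x_j,P_{k_j}x_j'\rangle\Bigr]
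\leq\E\Bigl[T(x')^2\prod_j|\langle x_j,P_{k_j}x_j'\rangle|\Bigr]\\
&\leq2^{-\sum_jk_j}\,\E\Bigl[T(x')^2\prod_j|P_{k_j}x_j'|\Bigr].
\end{align*}
The last product equals $\prod_jb_j$, where
$b_j=|P_{k_j}x_j'|/|x_j'|\leq1$, and
$\prod_jb_j\leq\frac1m\sum_jb_j^m\leq\frac1m\sum_jb_j^2$. Hence
\begin{equation}\label{eq:Zk}
\|Z_\kk\|_\HS^2\leq2^{-\sum_jk_j}\sum_j\alpha_{k_j}.
\end{equation}

Put $\omega_\kk=2^{-\frac1{10}\sum_j(k_j-k_*)}$. By~\eqref{eq:Tk},
\eqref{eq:Zk} and Cauchy--Schwarz,
\[
\E T(x)^2\leq
\Bigl(\sum_\kk\omega_\kk\sum_jw_{k_j}\Bigr)^{1/2}
\Bigl(\sum_\kk\omega_\kk\sum_j\alpha_{k_j}\Bigr)^{1/2}.
\]
A multi-index is determined by any one of its entries and the nonnegative
integers $k_j-k_*$. So the sum of $\omega_\kk$ over all $\kk$ with one
prescribed entry is at most $(1-2^{-1/10})^{-m}\leq15^m$. We obtain
\[
\E T(x)^2\leq m\,15^m\,(2^m\tr M)^{1/2}\,\bigl(\E T(x)^2\bigr)^{1/2},
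\]
that is, $\E T(x)^2\leq A\tr M$.
\end{proof}

\section{Proof of the central limit bound}
\label{sec:main}

In the next two lemmas $X$ is regular and $H$ is the Hessian from
Section~\ref{sec:prelim}.

\begin{lemma}\label{lem:trace}
For every matrix $B$ we have $\var\tr(BH)\leq27\,\|B\|_\HS^2$.
\end{lemma}

\begin{proof}
We may assume that $B$ is symmetric and $\|B\|_\HS=1$. Consider the vector
field $F=B\nabla\psi$ and set
\[
q=\langle BX,X\rangle,\qquad
Z=\langle F,\nabla\psi\rangle-\operatorname{div}F=q-\tr(BH).
\]
Integration by parts gives $\E Z=0$ and
\[
\E[qZ]=\E\langle\nabla q,F\rangle=2\,\E\langle HF,F\rangle,\qquad
\E Z^2=\E\tr\bigl[(\nabla F)^2\bigr]+\E\langle HF,F\rangle .
\]
The last formula is Bochner's identity. It holds for compactly supported
fields and extends to $F$ by a cutoff, as do the other two, because $F$,
$\nabla F$, $\nabla\psi$ and $H$ are bounded. Since $\nabla F=BH$, it follows
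from~\eqref{eq:letwin} and~\eqref{eq:thin} that $z=(\E Z^2)^{1/2}$ satisfies
\[
z^2\leq2+\tfrac12\E[qZ]\leq2+\sqrt2\,z .
\]
Thus $z\leq2.3$, and $\var\tr(BH)=\var(q-Z)\leq(\sqrt8+2.3)^2\leq27$.
\end{proof}

\begin{lemma}\label{lem:block}
If $P,P'$ are orthogonal projections of ranks $d,d'$, then
\[
\E\tr(PHP)^3\leq8d\qquad\text{and}\qquad
\E\|PHP'\|_\HS^2\leq3\,d^{2/3}d'^{1/3}.
\]
\end{lemma}

Inequality~\eqref{eq:letwin} alone would give $2\sqrt{dd'}$ in the second
bound. The imbalance between the exponents is what
Theorem~\ref{thm:domination} needs.

\begin{proof}
We adapt the bootstrap of~\cite{CK} to the third power. Let $S=PHP$, viewed
as a positive definite operator on the range of $P$. Fix a point, and let
$e_1,\dots,e_d$ be an orthonormal eigenbasis of $S$ at this point, with
eigenvalues $s_i$. Complete the vectors $f_i=e_i/\sqrt{s_i}$ to a basis
$f_1,\dots,f_n$ with $\langle Hf_i,f_j\rangle=\delta_{ij}$. Then
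$H^{-1}=\sum_lf_l\otimes f_l$. Put
\[
t_{ijl}=\nabla^3\psi(f_i,f_j,f_l),\qquad a_{ij}=\sum_{l=1}^nt_{ijl}^2,
\qquad J=\sum_{i,j\leq d}s_i^2s_j\,a_{ij}.
\]
The matrix $(a_{ij})$ is symmetric. For $i,j\leq d$ we have
\[
\langle(\partial_{f_l}S)e_i,e_j\rangle=\sqrt{s_is_j}\,t_{ijl},\qquad
\langle Qe_i,e_i\rangle=s_i\sum_{j=1}^na_{ij}.
\]
In particular $J=\sum_l\tr[S(\partial_{f_l}S)^2]$, which does not depend on
the choices made. By~\eqref{eq:LH} and the inequality
$s^3+t^3\geq s^2t+st^2$,
\[
L\tr S^3=3\tr(S^2LS)+6J
\geq3\sum_{i,j\leq d}s_i^3a_{ij}-3\tr S^3+6J\geq9J-3\tr S^3 .
\]
Now~\eqref{eq:fatou} gives $\E J\leq\frac13\E\tr S^3$.

Next we apply the Brascamp--Lieb inequality to the entries of $S^{3/2}$ in a
fixed orthonormal basis. The sum of $\Gamma$ over these entries equals
\[
\sum_{i,j\leq d}\left(\frac{s_i^{3/2}-s_j^{3/2}}{s_i-s_j}\right)^2s_is_j\,a_{ij}
\leq\frac94\sum_{i,j\leq d}\frac{s_i+s_j}2\,s_is_j\,a_{ij}=\frac94J .
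\]
Here we used that the divided difference is the mean of $\frac32\sqrt s$
between $s_i$ and $s_j$. With $R=\E S^{3/2}$ we obtain
\[
\E\tr S^3\leq\tr R^2+\frac34\,\E\tr S^3 .
\]
Since $\E S$ is the identity,
\[
\tr R^2=\E\tr(RS^{1/2}S)\leq\bigl(\E\tr(RSR)\bigr)^{1/2}(\E\tr S^2)^{1/2}
=(\tr R^2)^{1/2}(\E\tr S^2)^{1/2}.
\]
So $\tr R^2\leq\E\tr S^2\leq2d$ by~\eqref{eq:letwin}. As $S$ is bounded, the
first claim follows.

For the second, let $S'=P'HP'$. H\"older's inequality for the Schatten norms
of orders $3$ and $6$, applied to $PH^{1/2}$ and $H^{1/2}P'$, gives
\[
\|PHP'\|_\HS^2\leq(\tr S^{3/2})^{2/3}\,(\tr S'^3)^{1/3}.
\]
Also $\E\tr S^{3/2}\leq(\E\tr S\cdot\E\tr S^2)^{1/2}\leq\sqrt2\,d$. One more
application of H\"older's inequality gives the claim with the constant
$2^{4/3}<3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Relative entropy and $W_2$ are lower semicontinuous under weak convergence,
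and the set of frames is compact. We may therefore assume that $X$ is
regular. By Carath\'eodory's theorem, any frame can be replaced by a finitely
supported one with the same second and fourth moments.

Let $\bar H=H-\id$ and consider the $4$-linear form
\[
T(x_1,x_2,x_3,x_4)=\E\bigl[\langle\bar Hx_1,x_2\rangle
\langle\bar Hx_3,x_4\rangle\bigr].
\]
As an operator on $\R^n\otimes\R^n$ it is the covariance of $H$, so
$0\leq T\leq27\,\id$ by Lemma~\ref{lem:trace}. Let $P_j$ be orthogonal
projections of ranks $d_j$, and let
$\Sigma=\|T(P_1\cdot,\dots,P_4\cdot)\|_\HS^2$. By Lemma~\ref{lem:block},
\[
\Sigma\leq\tr\bigl[T^2(P_1\otimes P_2)\bigr]
\leq27\,\E\|P_1\bar HP_2\|_\HS^2
\leq27\,\E\|P_1HP_2\|_\HS^2\leq81\,d_1^{2/3}d_2^{1/3}.
\]
The same holds with the pair of indices $(1,2)$ replaced by $(2,1)$, $(3,4)$
or $(4,3)$. In particular $\Sigma\leq81(d_3d_4)^{1/2}$. The geometric mean of
these two bounds, with weights $3/5$ and $2/5$, is
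\[
\Sigma\leq81\,d_1^{1/5}(d_1d_2d_3d_4)^{1/5},
\]
and any index can play the role of the first. Thus $T/9$
satisfies~\eqref{eq:rank}. Theorem~\ref{thm:domination}, evaluated at
$(\theta,\phi,\theta,\phi)$, yields a frame such that
\begin{equation}\label{eq:key}
\var\langle H\theta,\phi\rangle\leq C\,\|\theta\|_4\,\|\phi\|_4,
\qquad\theta,\phi\in\SS^{n-1}.
\end{equation}

Let $Y=\langle X,\theta\rangle$ and let $\tau$ be as in
Lemma~\ref{lem:line}. By~\eqref{eq:stein},
$\tau(Y)=\E[\langle H\theta,\theta\rangle\mid Y]$. Hence
$D(Y)\leq C\var\langle H\theta,\theta\rangle\leq C\|\theta\|_4^2$, and
Pinsker's inequality completes the proof of (a).

For (b) we follow the interpolation method of Ledoux, Nourdin and
Peccati~\cite{LNP}. For $0\leq s\leq\pi/2$, let $Y_s\in\R^\ell$ have
coordinates $X_j\cos s+G_j\sin s$ for $j\leq k$ and $X_j$ for $j>k$. Put
$c_j=\cos s$ for $j\leq k$, $c_j=1$ for $j>k$, and
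$\bar H_{ij}=\langle\bar H\theta_i,\theta_j\rangle$. For smooth compactly
supported $g$, identity~\eqref{eq:stein} and Gaussian integration by parts
give
\[
\frac d{ds}\E g(Y_s)
=-\sin s\sum_{i\leq k,\,j\leq\ell}c_j\,\E\bigl[\bar H_{ij}\,\partial_{ij}g(Y_s)\bigr]
=-\sum_{i\leq k,\,j\leq\ell}c_j\,\E\bigl[\bar H_{ij}G_i\,\partial_jg(Y_s)\bigr].
\]
So the law of $Y_s$ solves the continuity equation, with a velocity field
whose $j$-th component is $-c_j\E[\sum_{i\leq k}\bar H_{ij}G_i\mid Y_s]$.
The squared $L^2$ norm of this field is at most
$\sum_{i\leq k,j\leq\ell}\E\bar H_{ij}^2$. By~\cite[Theorem 8.3.1]{AGS},
\[
W_2^2(Y_0,Y_{\pi/2})\leq\frac{\pi^2}4\sum_{i\leq k,\,j\leq\ell}\E\bar H_{ij}^2,
\]
and (b) follows from~\eqref{eq:key}.
\end{proof}

\section{Proof of the Lindeberg conditions}
\label{sec:lindeberg}

We pass from a frame to a finite list of vectors by a greedy procedure, in
the spirit of the regularity lemma of Frieze and Kannan~\cite{FK}.

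\begin{lemma}\label{lem:greedy}
Let $\nu$ be a frame and $0<\eta<1$. There are unit vectors $u_1,\dots,u_N$,
with $N\geq0$, such that $\sum u_i\otimes u_i\leq\eta^{-2}\,\id$ and
\[
|x|\leq1,\quad\max_i|\langle x,u_i\rangle|\leq\eta^2
\quad\Longrightarrow\quad\|x\|_4^4\leq7\eta^2 .
\]
\end{lemma}

\begin{proof}
We construct maps $r_i\colon\SS^{n-1}\to\R^n$, starting from $r_0(v)=v$.
Given $r_{i-1}$, consider the $C^1$ function
\[
\Phi_i(u)=\int\bigl(|\langle r_{i-1}(v),u\rangle|-\eta\bigr)_+^2\,d\nu(v).
\]
If its maximum on the sphere is at most $\eta^2$, we stop and set $N=i-1$.
Otherwise let $u_i$ be a maximizer and put
\[
a_i=\operatorname{sign}\langle r_{i-1},u_i\rangle\,
\bigl(|\langle r_{i-1},u_i\rangle|-\eta\bigr)_+,\qquad r_i=r_{i-1}-a_iu_i .
\]
Then $|r_i|^2=|r_{i-1}|^2-a_i^2-2\eta|a_i|$, so
$\sum_i|a_i(v)|\leq1/(2\eta)$ for every $v$.

The gradient of $\Phi_i$ at $u_i$ is parallel to $u_i$. This means that
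$\int a_ir_{i-1}\,d\nu=\lambda u_i$, where
$\lambda=\int a_i\langle r_{i-1},u_i\rangle\,d\nu\geq\int a_i^2\,d\nu
=\Phi_i(u_i)$. Consequently
\[
\int r_{i-1}\otimes r_{i-1}\,d\nu-\int r_i\otimes r_i\,d\nu
=\bigl(2\lambda-\Phi_i(u_i)\bigr)\,u_i\otimes u_i\geq\eta^2\,u_i\otimes u_i .
\]
Summing over $i$ gives $\eta^2\sum u_i\otimes u_i\leq\id$. In particular the
procedure stops.

Let $x$ be as in the statement and let
$b(v)=(|\langle r_N(v),x\rangle|-\eta)_+$, so that $\int b^2d\nu\leq\eta^2$.
Since $v=r_N(v)+\sum_ia_i(v)u_i$, we have
$|\langle v,x\rangle|\leq\frac32\eta+b(v)$. Hence
\[
\|x\|_4^4\leq\int\langle v,x\rangle^2\Bigl(\frac92\eta^2+2b(v)^2\Bigr)d\nu(v)
\leq7\eta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Let $\nu$ be the frame of Theorem~\ref{thm:main}. Part (a) is
Lemma~\ref{lem:greedy} with $\eta^2=c\eps^4$.

In (b) we have $\|\theta_i\|_4^4\geq\delta:=(\eps/C)^4$, and we may assume
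that $|\langle\theta_i,\theta_j\rangle|\leq\delta/4$ for $i\neq j$. For
$v\in\SS^{n-1}$ let $I(v)=\{i:\langle\theta_i,v\rangle^2\geq\delta/2\}$ and
$s(v)=\sum_{i\in I(v)}\langle\theta_i,v\rangle^2$. This sum is at most the
norm of the Gram matrix of $(\theta_i)_{i\in I(v)}$. Thus
\[
s(v)\leq1+\frac\delta4|I(v)|\leq1+\frac{s(v)}2,
\]
and $s(v)\leq2$. For each $i$, the points $v$ with $i\notin I(v)$ contribute
at most $\delta/2$ to $\|\theta_i\|_4^4$. Therefore
$N\delta/2\leq\int s\,d\nu\leq2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LF}]
We first construct the vectors $z_j(X)$. By~\eqref{eq:cumulant} and the
symmetry of $K_m$, the form $(C_0m)^{-m}K_m$ satisfies~\eqref{eq:rank}, even
with $\min_jd_j$ on the right-hand side. Let $\nu_m$ be the frame given by
Theorem~\ref{thm:domination}. For the frame $\nu=\sum_{m\geq3}2^{2-m}\nu_m$
we get
\begin{equation}\label{eq:cumdom}
|K_m(x_1,\dots,x_m)|\leq(Cm)^m\prod_{j=1}^m\bigl(|x_j|\,\|x_j\|_m\bigr)^{1/2},
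\qquad m\geq3 .
\end{equation}
For $\ell\geq1$ let $\mathcal U_\ell$ be the list provided by
Lemma~\ref{lem:greedy} for $\nu$ and $\eta=2^{-\ell}$. Set
$c_{m,\ell}=2^{-m\ell-m}(C_0m)^{-m}$. For $m\geq3$ and
$u_2,\dots,u_m\in\mathcal U_\ell$, define a vector $z$, said to be of type
$(m,\ell)$, by
\[
\langle z,x\rangle=c_{m,\ell}\,K_m(x,u_2,\dots,u_m).
\]
Since $\sum_{u\in\mathcal U_\ell}u\otimes u\leq4^\ell\,\id$, the sum of
$\langle z,x\rangle^2$ over the vectors of type $(m,\ell)$ is at most
\begin{equation}\label{eq:type}
c_{m,\ell}^2\,4^{\ell(m-1)}\,\|K_m(x,\cdot,\dots,\cdot)\|_\HS^2
\leq4^{-m-\ell}|x|^2 .
\end{equation}
Let $(z_j(X))$ consist of the vectors of all types. Then
$\sum_jz_j(X)\otimes z_j(X)\leq\id$.

Write $K_m^{(k)}$ for the cumulants of $X_k$. We show that (i) and (ii) are
both equivalent to
\begin{equation}\label{eq:third}
\lim_{k\to\infty}\ \sup_{|x|\leq1}\bigl|K_m^{(k)}(\theta_k,x,\dots,x)\bigr|=0
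\qquad\text{for every }m\geq3 .
\end{equation}
By polarization, this condition is unchanged if the last $m-1$ arguments are
allowed to differ.

The pairs in (ii) have uniformly exponential tails, by log-concavity. So
their laws are tight, their cumulants converge along weakly convergent
subsequences, and each limit is determined by its cumulants. Such a limit
is centered, with uncorrelated coordinates, the first of variance one. It is
a product with first factor $\gamma$ exactly when all its cumulants of order
at least three which involve the first coordinate vanish. Hence
\eqref{eq:third} implies (ii). Conversely, take $x_k$ attaining the supremum
in~\eqref{eq:third}, and apply (ii) to the projection of $x_k$ onto
$\theta_k^\perp$. This gives~\eqref{eq:third}.

Assume~\eqref{eq:third}. Then the supremum in (i), restricted to one type,
tends to zero. By~\eqref{eq:type}, vectors of type $(m,\ell)$ have length at
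most $2^{-m-\ell}$, and (i) follows.

Finally assume (i). Fix $m,\ell,k$ and a vector $x$ with $|x|\leq1$, and use
the frame and the list $\mathcal U_\ell$ attached to $X_k$. Start from $r=x$.
As long as some $u\in\mathcal U_\ell$ has $a=\langle r,u\rangle$ with
$|a|>4^{-\ell}$, replace $r$ by $r-au$. Each step lowers $|r|^2$ by
$a^2\geq4^{-\ell}|a|$. We end with $x=y+r$, where $|r|\leq1$, $|y|\leq2$, and
$y$ is a linear combination of elements of $\mathcal U_\ell$ whose
coefficients have absolute sum at most $4^\ell$. By Cauchy--Schwarz and
Lemma~\ref{lem:greedy},
\[
\|r\|_m^m\leq\|r\|_3^3\leq\|r\|_4^2\leq3\cdot2^{-\ell}.
\]
In $K_m^{(k)}(\theta_k,x,\dots,x)$, replace $x$ by $y$ one argument at a time,
and bound each error by~\eqref{eq:cumdom}. This gives
\[
\bigl|K_m^{(k)}(\theta_k,x,\dots,x)\bigr|
\leq\frac{4^{\ell(m-1)}}{c_{m,\ell}}\,\sup_j|\langle\theta_k,z_j(X_k)\rangle|
+C_m2^{-\ell/(2m)},
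\]
with $C_m$ depending only on $m$. Letting $k\to\infty$ and then
$\ell\to\infty$ proves~\eqref{eq:third}.
\end{proof}

\section{Examples}
\label{sec:examples}

A large symmetry group can force every marginal to be Gaussian, because the
orbit of a non-Gaussian direction must be concentrated on a frame. The
following applies, for instance, to the isotropic dilates of the unit balls
of the injective and projective tensor norms.

\begin{corollary}
Let $d\geq2$ and $r\geq1$. Let $X$ be an isotropic log-concave random vector
in $(\R^d)^{\otimes r}$ whose law is invariant under $O(d)^r$. Then
$d_X(\theta)\leq C(6/d)^{r/4}$ for every unit tensor $\theta$.
\end{corollary}

\begin{proof}
Let $g$ be uniform in $O(d)^r$ and let $n=d^r$. Since
$d_X(g\theta)=d_X(\theta)$ and a frame has mass $n$, Theorem~\ref{thm:main}
gives
\[
d_X(\theta)^4\leq Cn\max_{|v|=1}\E\langle g\theta,v\rangle^4 .
\]
The mean of $U^{\otimes4}$ over $U\in O(d)$ is the orthogonal projection
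$\Pi$ onto the span of the three pairing tensors
$\delta_1,\delta_2,\delta_3$. Their Gram matrix has diagonal entries $d^2$
and off-diagonal entries $d$, so
$\Pi\leq2d^{-2}\sum_i\delta_i\otimes\delta_i$. A complete contraction of four
unit tensors, none of which is contracted with itself, is at most one in
absolute value by Cauchy--Schwarz. Hence
$|\Pi^{\otimes r}v^{\otimes4}|^2\leq6^r/n^2$ for every unit tensor $v$, and
\[
\E\langle g\theta,v\rangle^4
=\langle\Pi^{\otimes r}\theta^{\otimes4},\Pi^{\otimes r}v^{\otimes4}\rangle
\leq6^r/n^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Identify $\R^n$ with the space of traceless symmetric $d\times d$ matrices,
where $n=d(d+1)/2-1$ and $d$ is large. Let $W=\sum_{i=1}^{d+1}g_i\otimes g_i$,
with $g_i$ independent standard Gaussian vectors in $\R^d$. This Wishart
matrix has density proportional to $\e^{-\tr W/2}$ on the positive definite
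cone. Thus $W/\tr W$ is uniform on the positive definite matrices of trace
one, and is independent of $\tr W$.

The traceless part $Y$ of $W/\sqrt{2(d+1)}$ is isotropic in $\R^n$. Write
$Y=\xi X$ with $\xi=\tr W/(\E(\tr W)^2)^{1/2}$. Then $X$ is isotropic and
uniform on a convex body. Since $\tr W$ is a chi-squared variable with
$d(d+1)$ degrees of freedom, $\E(\xi-1)^2\leq C/d^2$.

For $u\in\SS^{d-1}$ let $\theta_u=(u\otimes u-\id/d)/\sqrt{1-1/d}$. This is a
unit vector of $\R^n$, and $\tr\theta_u^3\to1$ as $d\to\infty$. With
$\beta=\sqrt{2/(d+1)}$,
\[
\log\E\e^{i\langle Y,\theta_u\rangle}
=-\beta^{-2}\tr\log(\id-i\beta\theta_u)
=-\frac12-\frac{i\beta}3\tr\theta_u^3+O(1/d).
\]
Replacing $Y$ by $X$ changes the characteristic function by $O(1/d)$. Hence
$|\E\sin\langle X,\theta_u\rangle|\geq c/\sqrt d$, and
$d_X(\theta_u)\geq cn^{-1/4}$ for every $u$.

Now let $u=g_1/|g_1|$, which is independent of $|g_1|$, and let $v$ be a unit
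vector of $\R^n$. The Gaussian quadratic form $\langle vg_1,g_1\rangle$ has
mean zero and variance two, so its $p$-th absolute moment is bounded in terms
of $p$. Since $\E|g_1|^{2p}\geq d^p$, we get
$\E|\langle\theta_u,v\rangle|^p\leq(C_p/d)^p$. For any frame it follows that
$\E\|\theta_u\|_p^p\leq n(C_p/d)^p$. As $d^2\geq n$, some $\theta_u$ has the
required properties.
\end{proof}

\begin{remark}
The frame in~\eqref{eq:cumdom} also controls tails. For every unit vector
$\theta$ and every even integer $p\geq4$,
\[
\bigl(\E\langle X,\theta\rangle^p\bigr)^{1/p}
\leq C\bigl(\sqrt p+p\,\|\theta\|_p^{1/2}\bigr).
\]
To see this, put $b=\|\theta\|_p^{1/2}\leq1$. H\"older's inequality gives
$\|\theta\|_m^m\leq\|\theta\|_p^{m-2}$ for $2\leq m\leq p$. So
$|K_m(\theta,\dots,\theta)|\leq C_1^m\,m!\,b^{m-2}$ in this range, with $C_1$
universal. The moment--cumulant formula then yields
$\E\langle X,\theta\rangle^p\leq p!\,s^{-p}\exp(2C_1^2s^2)$ for
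$0<s\leq1/(2C_1b)$, and we take $s=\min\{\sqrt p,1/(2C_1b)\}$. We do not know
whether a frame can always be chosen so that $\|\theta\|_p^{1/2}$ may be
replaced by $\|\theta\|_p$, as it may for independent coordinates.
\end{remark}

\end{document}
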